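# A Smoothing Newton Method That Learns Its Smoothing Functions: Polynomial Complexity Beyond the Handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what the choice of smoothing function can gain for the linear complementarity problem. For a $P_0$-matrix $M$ of order $n$, we minimize a natural Newton constant over the curvature profiles of coordinatewise smoothings. Within a factor $2n$, the result is a number $\tau(M)$ that measures how strongly $M$ fails to reverse signs. We then develop a smoothing Newton method that learns suitable smoothing functions as it runs. For rational data of length $L$ and a sufficient matrix $M$, in particular a $P$-matrix, it finds an exact solution or reports that none exists in $\tau(M)L^{O(1)}$ bit operations. We have $\tau(M)\le\sqrt{n(1+4\kappa^*)}$, where $\kappa^*$ is the handicap after optimal rescaling, and $\tau(M)$ can stay bounded while $\kappa^*$ is exponential in $L$. As applications we obtain polynomial time for absolute value equations that are contractive in an unknown weighted $\ell_p$-norm, $1\le p\le\infty$, for $\ell_p$-accretive matrices, $1<p<\infty$, and for a class of multimarket Cournot games.

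**Key words.** linear complementarity problem, smoothing function, smoothing Newton method, sufficient matrix, polynomial complexity

## 1 Introduction

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(M,q)$ asks for a vector $x$ with

$$x\ge0,\qquad y=Mx+q\ge0,\qquad x^Ty=0. \tag{1.1}$$

It is equivalent to the equations $x_i+y_i-|x_i-y_i|=0$, $i=1,\dots,n$. A smoothing Newton method replaces the absolute value by a smooth function and takes Newton steps while the smoothing is removed.

Many smoothing functions are available, including the Chen–Harker–Kanzow–Smale (CHKS) function [1] and the neural network function [2]. Li and Li [12] use a function with a much heavier tail, obtained by integrating an arctangent approximation of the sign. The results on global, superlinear and finite convergence [3, 4, 12] read alike for these functions. They do not tell us whether a new smoothing function lets us solve any new problem efficiently.

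The main complexity results concern the central path $x_iy_i=\varepsilon^2$, which is the path of the CHKS function. Dai, Diao, Liu and Zhang [6] proved a polynomial bound for a smoothing Newton method that follows this path in symmetric cone programming. Beyond monotone problems, the known bounds depend on the *handicap* of $M$, the least $\kappa\ge0$ such that

$$\sum_i x_i(Mx)_i+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ge0\qquad\forall x\in R^n. \tag{1.2}$$

The handicap is finite exactly when $M$ is sufficient [18]. Every $P$-matrix is sufficient, and every sufficient matrix is a $P_0$-matrix [11]. The iteration bound of Kojima, Megiddo, Noma and Yoshise [11] is linear in $\kappa$. E.-Nagy and Végh [7] replaced $\kappa$ by the optimized handicap $\kappa^*(M)$, the infimum of the handicaps of $WM$ over positive diagonal matrices $W$. Ma, Végh and Vladu [13] reduced the dependence to $\sqrt{1+\kappa^*}$. However, $\kappa^*$ can be exponential in the input length.

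In this paper we obtain a larger polynomially solvable class by fitting the smoothing functions to the matrix. Call $N:R^2_+\to R_+$ a *gauge* if it is positively homogeneous of degree one, nondecreasing in each argument, and $N(1,1)>0$. Convexity is not required. Let $\tau(M)$ be the infimum of those $\tau\ge1$ for which there are gauges $N_1,\dots,N_n$ with

$$\max_i N_i(|x_i|,|y_i|)\le\tau\max_{i:\,x_iy_i\ge0}N_i(|x_i|,|y_i|)\qquad\forall x\in R^n,\ y=Mx. \tag{1.3}$$

A $P$-matrix never reverses all the signs of a nonzero vector. Condition (1.3) says that some unreversed coordinate is large, where each coordinate may be measured in its own way.

Our main result, Theorem 4.4, is that a rational LCP of length $L$ with a sufficient matrix can be solved exactly, or shown to be unsolvable, in $\tau(M)L^{O(1)}$ bit operations. The algorithm is given neither the gauges nor $\tau(M)$. This has three consequences.

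- The gauges $\sqrt{w_iuv}$ give $\tau(M)\le\sqrt{n(1+4\kappa^*)}$. The theorem therefore contains the bounds of [7, 11, 13], up to a factor polynomial in $L$.
- The equation $t=C|t|+c$ is solvable in polynomial time whenever $\|C\|<1$ in some weighted $\ell_p$-norm. For $p=1,2,\infty$ a diagonal scaling makes this problem monotone. For other $p$ we know of no earlier polynomial bound. The bounds for piecewise linear contractions in [8] are polynomial in fixed dimension.
- A class of multimarket Cournot games, which extends the one solved by Harks and Timmermans [9], has $\tau(M)\le6n$ although $\kappa^*$ can be exponential.

The gauges that belong to the $\ell_1$-, $\ell_2$- and $\ell_\infty$-norms correspond, up to constant factors, to the arctangent, CHKS and neural network functions respectively.

We borrow several ideas. Improving a scaling from the failure of a run is due to [7], where one weight per coordinate is found by the ellipsoid method. Here a whole function per coordinate is found by a doubling rule. The use of Rump's theorem [16] and maximal path products to analyze Newton steps is due to [13]. We also use the maximum representation of smoothing functions [14], two-phase path following [15], and the symmetric perturbation of the minimum function (see [10]).

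Section 2 relates smoothing functions to gauges. Section 3 states the method, Section 4 proves its complexity bound, and Section 5 gives the applications. Unmarked norms are maximum norms.

## 2 Properties of Smoothing Functions and Their Newton Matrices

Let $\psi$ be a $C^2$ smoothing of $|t|$ such that $\beta=(1+\psi')/2$ has a positive derivative and maps $R$ onto $(0,1)$. Put

$$\omega(b)=b(1-b),\qquad s(b)=\ln\frac b{1-b}.$$

The *profile* of $\psi$ is the function $\sigma$ on $(0,1)$ given by $\sigma(\beta(t))=\omega(\beta(t))/\beta'(t)$. Thus $\sigma=dt/ds$. Three examples follow.

| Smoothing function | $\psi'(t)$ | $\sigma(b)$ |
|---|---|---|
| arctangent | $\frac2\pi\arctan t$ | $\pi\omega(b)/\sin^2(\pi b)$ |
| CHKS | $t/\sqrt{t^2+4}$ | $1/(2\sqrt{\omega(b)})$ |
| neural network | $\tanh(t/2)$ | $1$ |

Consider the gauges

$$N^{(p)}(u,v)=\big((u+v)^p-|u-v|^p\big)^{1/p}\quad(1\le p<\infty),\qquad N^{(\infty)}(u,v)=u+v. \tag{2.1}$$

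The last two profiles equal $1/N^{(p)}(b,1-b)$ for $p=2$ and $p=\infty$. The first is within a factor $\pi$ of this function for $p=1$.

We call a positive function $\sigma$ on $(0,1)$ *admissible* if $b\sigma(b)$ is nondecreasing and $(1-b)\sigma(b)$ is nonincreasing. Positive multiples and finite-valued suprema of admissible functions are admissible. So are the positive constants and the functions

$$\chi_c(b)=\min\Big\{\frac cb,\frac{1-c}{1-b}\Big\},\qquad 0<c<1 .$$

**Lemma 2.1** *Let $\sigma$ and $\tilde\sigma$ be admissible.*

*(i) $\sigma(b)\ge\sigma(c)\chi_c(b)$ for all $b,c\in(0,1)$.*

*(ii) If $|s(b')-s(b)|\le\ln\gamma$, then each of $\omega$, $\sigma$, $\omega\sigma$ and $\sigma/\tilde\sigma$ changes by a factor of at most $\gamma$ between $b$ and $b'$.*

**Proof** Statement (i) follows directly from the definition. For (ii), let $b<b'$. The ratios $b'/b$, $(1-b)/(1-b')$ and $b'\sigma(b')/(b\sigma(b))$ lie in $[1,\gamma]$. For the third ratio, use $b\sigma(b)=e^{s(b)}(1-b)\sigma(b)$. Each listed function changes by a quotient of two such ratios. □

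In the rest of this section $M$ is a $P_0$-matrix. Equivalently, every $d\ne0$ has an index $i$ with $d_i\ne0$ and $d_i(Md)_i\ge0$ [5]. For $b\in(0,1)^n$, let $B=\mathrm{diag}(b_i)$ and $\Omega=\mathrm{diag}(\omega(b_i))$, and define

$$A(b)=I-B+BM,\qquad T(b)=(I-M)A(b)^{-1},\qquad K(b)=T(b)\Omega .$$

The Jacobian of the smoothed functions $\frac12(x_i+y_i-\psi_i(x_i-y_i))$ is $A(b)$, with $b_i=\beta_i(x_i-y_i)$. It is nonsingular, since

$$\det A(b)=\sum_{S\subseteq\{1,\dots,n\}}\det M_{SS}\prod_{i\in S}b_i\prod_{i\notin S}(1-b_i)\ \ge\ \prod_i(1-b_i). \tag{2.2}$$

With $\Delta=\mathrm{diag}(b_i'-b_i)$, we have

$$A(b')=(I-\Delta T(b))A(b),\qquad T(b')=T(b)(I-\Delta T(b))^{-1}. \tag{2.3}$$

For positive functions $\sigma=(\sigma_1,\dots,\sigma_n)$, define the *Newton constant* $\theta(\sigma)$ as the least $\theta\in[1,\infty]$ such that

$$|K_{ij}(b)|\,\sigma_j(b_j)\le\theta\,\sigma_i(b_i)\qquad\forall i,j,\quad\forall b\in(0,1)^n. \tag{2.4}$$

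To explain the name, measure the $i$th residual in units of $\omega(b_i)\sigma_i(b_i)$. To leading order, a Newton step turns a residual $g$ into the residual with components $-\frac12(\sum_jK_{ij}\sigma_jg_j/\sigma_i)^2$.

The following proposition determines the best Newton constant within a factor $2n$.

**Proposition 2.2** *Let $M$ be a $P_0$-matrix.*

*(i) If the gauges $N_i$ satisfy (1.3), then the functions $\sigma_i(b)=1/N_i(b,1-b)$ are admissible and $\theta(\sigma)\le\tau$.*

*(ii) For arbitrary positive functions $\sigma_i$, we have $\tau(M)\le2n\,\theta(\sigma)$.*

**Proof** (i) Admissibility follows from $b\sigma_i(b)=1/N_i(1,e^{-s(b)})$ and $(1-b)\sigma_i(b)=1/N_i(e^{s(b)},1)$.

Let $d=A(b)^{-1}e_j$ and $z=Md$. For $i\ne j$, the relations $(1-b_i)d_i+b_iz_i=0$ and $d_i-z_i=T_{ij}$ give

$$d_i=b_iT_{ij},\qquad z_i=-(1-b_i)T_{ij}.$$

Hence either $d_iz_i<0$ or $d_i=z_i=0$. The $P_0$ property then forces $d_jz_j\ge0$. Since $(1-b_j)d_j+b_jz_j=1$, we get

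$$0\le d_j\le b_j/\omega(b_j),\qquad 0\le z_j\le(1-b_j)/\omega(b_j).$$

In particular $|K_{jj}|\le1$. For $i\ne j$, condition (1.3) yields

$$\frac{|T_{ij}|}{\sigma_i(b_i)}=N_i(|d_i|,|z_i|)\le\tau N_j(d_j,z_j)\le\frac{\tau}{\omega(b_j)\sigma_j(b_j)} .$$

(ii) Assume that $\theta=\theta(\sigma)$ is finite. We first make the profiles admissible. By (2.3) and the Sherman–Morrison formula, when only $b_i$ varies, row $i$ and column $i$ of $T(b)$ are proportional to $1/\det A(b)$. By (2.2), this determinant has the form $a_0(1-b_i)+a_1b_i$ with $a_0>0$ and $a_1\ge0$. Its reciprocal is admissible. Put

$$f_i(c)=\theta^{-1}\sup\{|K_{ij}(b)|\sigma_j(b_j):\ j\ne i,\ b_i=c\},\qquad \tilde\sigma_i=\max\{f_i,\tfrac12\sigma_i(\tfrac12)\}.$$

Then $f_i\le\sigma_i$, and $\tilde\sigma_i$ is admissible.

As a function of $b_j$ alone, $|K_{ij}|$ is proportional to an expression $1/(a_0/b_j+a_1/(1-b_j))$. It is therefore at most twice its value at $b_j=\frac12$. Whichever term attains the maximum defining $\tilde\sigma_j(b_j)$, we obtain $|K_{ij}(b)|\tilde\sigma_j(b_j)\le\theta f_i(b_i)$ for $i\ne j$. Thus $\theta(\tilde\sigma)\le\theta$.

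For $u,v>0$, define $N_i(u,v)=(u+v)/\tilde\sigma_i(u/(u+v))$. By admissibility, this function is nondecreasing in each argument. It extends to a gauge on $R_+^2$ by $N_i(u,v)=\lim_{\xi\downarrow0}N_i(u+\xi,v+\xi)$.

Let $y=Mx$ and $\xi>0$. Put $(u_k,v_k)=(|x_k|,|y_k|)$ if $x_ky_k<0$, and $(u_k,v_k)=(|x_k|+\xi,|y_k|+\xi)$ otherwise. Let $b_k=u_k/(u_k+v_k)$ and $g=A(b)x$. In the first case $g_k=0$. In the second,

$$|g_k|\le2\omega(b_k)\tilde\sigma_k(b_k)N_k(u_k,v_k).$$

Since $x-y=T(b)g$, every $i$ with $x_iy_i<0$ satisfies

$$N_i(|x_i|,|y_i|)=\frac{|x_i-y_i|}{\tilde\sigma_i(b_i)}\le2\theta\sum_{k:\,x_ky_k\ge0}N_k(u_k,v_k).$$

Letting $\xi\downarrow0$ completes the proof. □

To obtain a running time linear in $\tau(M)$, we use a theorem of Rump [16, Theorem 5.5]. For a real square matrix $Z$, let $\rho^S(Z)$ be the largest modulus of a real eigenvalue of any matrix $\mathrm{diag}(\pm1)Z$. Rump's theorem states that, along every simple directed cycle, loops included, the geometric mean of the numbers $|Z_{kl}|$ is at most $(3+2\sqrt2)\rho^S(Z)$. In particular:

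**(R)** If $I-DZ$ is nonsingular for every diagonal $D$ with $\|D\|\le\frac12$, then all these geometric means are less than 12.

Let $\Gamma_{ij}(b)$ be the supremum, over all walks from $i$ to $j$, of the product of the numbers $|K_{kl}(b)|/12$ along the walk. The empty walk has product 1.

**Lemma 2.3** *The supremum $\Gamma_{ij}(b)$ is attained on a simple path, and $\Gamma_{ii}(b)=1$. If the $\sigma_i$ are admissible, then*

$$\Gamma_{ij}(b)\,\sigma_j(b_j)\le24\,\theta(\sigma)\,\sigma_i(b_i)\qquad\forall i,j,\quad\forall b\in(0,1)^n.$$

**Proof** Write $K=K(b)$, $\sigma_k=\sigma_k(b_k)$ and $\theta=\theta(\sigma)$. Let $D$ be diagonal with $\|D\|\le\frac12$, and put $b_k'=b_k+D_{kk}\omega(b_k)$. Then $b'\in(0,1)^n$, and

$$e^{s(b_k')-s(b_k)}=1+\frac{D_{kk}}{1-D_{kk}b_k}\in[\tfrac12,2].$$

By (2.3), $I-DK$ is nonsingular and $T(b')\Omega=K(I-DK)^{-1}$. The first assertion follows from (R).

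For the second, we may assume $\theta<\infty$. Inequality (2.4) at $b'$ and Lemma 2.1(ii) give

$$|[K(I-DK)^{-1}]_{ij}|\le4\theta\sigma_i/\sigma_j .$$

Fix $i\ne j$. Let $Z=K+\zeta e_je_i^T$, where $|\zeta|=\sigma_j/(2\theta\sigma_i)$ and $\zeta K_{ji}\ge0$. Then

$$\frac{\det(I-DZ)}{\det(I-DK)}=1-\zeta D_{ii}D_{jj}[K(I-DK)^{-1}]_{ij}\ge\frac12,$$

so (R) applies to $Z$. Close a simple path from $i$ to $j$ by the arc $(j,i)$, for which $|Z_{ji}|\ge|\zeta|$. This gives $\Gamma_{ij}|\zeta|/12\le1$, as required. □

## 3 A Smoothing Newton Method for LCP(M, q)

In this section and the next we make the following assumption.

**Assumption 1.** The matrix $M$ is sufficient, and $M$ and $q$ are integral with total binary length $L\ge n^2$.

Rational data reduce to this case on clearing denominators, which changes neither the solutions $x$ nor $\tau(M)$.

For $S\subseteq\{1,\dots,n\}$ and $\mu\ge0$, consider the following linear system in $x$, where $y=Mx+q$:

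$$(x+\mu y)_i=0\le(y+\mu x)_i\quad(i\in S),\qquad (y+\mu x)_i=0\le(x+\mu y)_i\quad(i\notin S). \tag{3.1}$$

For $\mu=0$, its solutions solve (1.1).

**Lemma 3.1** *There is an integer $m\ge2$, depending only on $L$ and polynomial in $L$, with the following property. If LCP$(M,q)$ is solvable and (3.1) is feasible for $\mu=2^{-m}$, then (3.1) is feasible for $\mu=0$ with the same $S$.*

**Proof** For $\mu>0$, the equations in (3.1) have a matrix $(1+\mu)A(b)$ with $b\in(0,1)^n$, whose determinant is positive. By Cramer's rule, feasibility is equivalent to $n$ inequalities $f(\mu)\ge0$. Each $f$ is an integer polynomial with coefficients bounded by some $H=2^{L^{O(1)}}$. A nonzero polynomial of this kind has no root in $(0,1/(1+H))$. Choose $m\ge2$ with $2^m>1+H$. Feasibility for $\mu=2^{-m}$ then implies feasibility for all $\mu\in(0,2^{-m}]$.

Let $(x,y)$ solve (3.1) for such a $\mu$, and let $(x^*,y^*)$ solve (1.1). Put $d=x-x^*$, $z=Md$ and $\gamma_i=(x_i^*)^2+(y_i^*)^2$. Complementarity gives $(d_i+\mu y_i)(z_i+\mu x_i)\le0$. Hence

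$$d_iz_i\le-\mu(d_ix_i+z_iy_i+\mu x_iy_i)\le\mu\big(\gamma_i-\tfrac12(x_i^2+y_i^2)\big).$$

By (1.2), $\|x\|_2^2+\|y\|_2^2\le2(1+4\kappa)\sum_i\gamma_i$. The solutions therefore have an accumulation point as $\mu\downarrow0$, and it solves (3.1) for $\mu=0$. □

Fix this $m$. We use the *grid points* $c_k=2^k/(1+2^k)$, $-m\le k\le m$, and write $\delta=c_{-m}$ and $J=[\delta,1-\delta]$.

We now construct a piecewise quadratic smoothing function from an admissible $\sigma$. Let $h\in C^1(J)$ be the concave function determined by

$$h(\delta)=h(1-\delta)=0,\qquad -h''=\sigma(c_k)/\omega(c_k)\ \text{ on }(c_k,c_{k+1}).$$

Define

$$\Phi(t,\varepsilon)=\max_{b\in J}\{bt+\varepsilon h(b)\}. \tag{3.2}$$

For $\varepsilon>0$ the maximizer is unique and equals $\partial\Phi/\partial t$. We denote it by $\beta(t/\varepsilon)$. The function $2\Phi(t,\varepsilon)-t$ is a $C^1$ smoothing of $(1-2\delta)|t|$. We write $r=\omega\sigma$.

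**Lemma 3.2** *(i) On $J$ we have $0\le h\le10mr$ and $|h'|\le10m\sigma$.*

*(ii) Let $b=\beta(u)$ and $b'=\beta(u')$, where $|u'-u|\le\lambda\sigma(b)$ and $\lambda\le\frac1{16}$. Then $|b'-b|\le8\lambda\omega(b)$ and $\frac12r(b)\le r(b')\le2r(b)$.*

**Proof** By Lemma 2.1(ii), $-h''$ is within a factor 4 of $\sigma/\omega$.

(i) Put

$$V_1=\int_\delta^b(c-\delta)|h''(c)|\,dc,\qquad V_2=\int_b^{1-\delta}(1-\delta-c)|h''(c)|\,dc .$$

Then

$$(1-2\delta)h(b)=(1-\delta-b)V_1+(b-\delta)V_2,\qquad (1-2\delta)h'(b)=V_2-V_1 .$$

Since $ds=dc/\omega(c)$, admissibility gives

$$V_1\le4b\sigma(b)\,(s(b)-s(\delta)),\qquad V_2\le4(1-b)\sigma(b)\,(s(1-\delta)-s(b)).$$

The claim follows from $s(1-\delta)-s(\delta)=2m\ln2$ and $1-2\delta\ge\frac35$.

(ii) On the interval $[-h'(\delta),-h'(1-\delta)]$, the function $\beta$ is the inverse of $-h'$. On either side of this interval it is constant. Hence $0\le\frac d{du}s(\beta(u))\le4/\sigma(\beta(u))$ except at finitely many points. By Lemma 2.1(ii), $\ln\sigma$ is 1-Lipschitz in $s$, so $\sigma\circ\beta$ is 4-Lipschitz.

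It follows that $\sigma\circ\beta\ge\frac34\sigma(b)$ between $u$ and $u'$. Therefore $|s(b')-s(b)|\le16\lambda/3\le\frac13$. Lemma 2.1(ii) now gives the bound on $r$, and also $|b'-b|\le e^{1/3}\omega(b)\cdot16\lambda/3\le8\lambda\omega(b)$. □

Given admissible $\sigma_1,\dots,\sigma_n$, form the corresponding $h_i,\Phi_i,\beta_i,r_i$. For $x,v\in R^n$ and $\varepsilon>0$, put

$$t=x-Mx-v,\qquad b_i=\beta_i(t_i/\varepsilon),\qquad G_i(x,v,\varepsilon)=x_i-\Phi_i(t_i,\varepsilon). \tag{3.3}$$

Then $G'_x=A(b)$. We measure the residual by

$$\rho(x,v,\varepsilon)=\max_i\frac{|G_i(x,v,\varepsilon)|}{\varepsilon\,r_i(b_i)} .$$

By (2.2) and Lemma 2.3, there is an integer $Q=L^{O(1)}$, depending only on $L$, such that

$$1/\delta\le2^Q,\qquad\|A(b)^{-1}\|\le2^Q,\qquad\Gamma_{ij}(b)\le2^Q\qquad\forall b\in J^n. \tag{3.4}$$

The method keeps $1\le\sigma_i\le2^{2nQ}$. It uses a trial value $\Theta\le2^Q$ and the parameters

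$$\rho_0=\frac1{2^{14}n^2\Theta},\qquad\alpha=\frac{\rho_0}{320m},\qquad\eta=\frac{\delta\rho_0}{128\Theta}. \tag{3.5}$$

Finally, fix an integer $E=L^{O(1)}$ so large that the following two conditions hold.

**(E1)** $\eta2^E\ge\|q\|+10m2^{2nQ}(1+\|M\|)$ for all $\Theta\le2^Q$.

**(E2)** If a system (3.1) with $\mu=2^{-m}$ can be satisfied with an error of at most $22m2^{2nQ-E}$ in each constraint, then it is feasible.

Condition (E2) can be met because the least attainable error is the value of a linear program of length $L^{O(1)}$. This value is either zero or at least $2^{-L^{O(1)}}$ [17, Chapter 10].

**Algorithm 1**

**Step 0** Set $\Theta:=1$.

**Step 1** Set $\sigma_i\equiv1$ for all $i$, and compute the parameters (3.5).

**Step 2** (Start of a run.) Construct the $\Phi_i$ from the $\sigma_i$. Set $x_i:=\Phi_i(0,1)$ and $\bar q:=x-Mx$. Let $\mathcal E$ be the set of numbers $2^k(1+j\alpha)$ with integers $k$ and $0\le j<1/\alpha$. The run visits the following pairs $(v,\varepsilon)$ in order:

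- the pairs $(\bar q,\varepsilon)$, with $\varepsilon$ increasing through $\mathcal E$ from $1$ to $2^E$;
- the pairs $(q,\varepsilon)$, with $\varepsilon$ decreasing through $\mathcal E$ from $2^E$ to $2^{-E}$.

Take the first pair.

**Step 3** Compute $b$ from (3.3). Go to Step 5 if

$$\Gamma_{ij}(b)\,\sigma_j(b_j)\le\Theta\,\sigma_i(b_i)\qquad\forall i,j. \tag{3.6}$$

**Step 4** (Change of smoothing function.) Choose $(i,j)$ violating (3.6), and let $c$ be the largest grid point with $c\le b_i$. If $2\sigma_i(c)>2^{2nQ}$, double $\Theta$ and go to Step 1. Otherwise set

$$\sigma_i:=\max\{\sigma_i,\ 2\sigma_i(c)\chi_c\}$$

and go to Step 2.

**Step 5** (Newton steps.) Keeping $b$ fixed, repeat the update $x:=x+d$ exactly $\log_2(16\Theta)$ times, where each $d$ satisfies

$$\|G(x,v,\varepsilon)+A(b)d\|\le\eta\varepsilon. \tag{3.7}$$

If $(v,\varepsilon)$ is not the last pair, take the next pair and go to Step 3.

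**Step 6** Let $S=\{i:x_i\le(Mx+q)_i\}$. Solve (3.1) with $\mu=0$ by linear programming. Return a solution if there is one. Otherwise report that LCP$(M,q)$ has no solution.

**Remark** The $\sigma_i$ remain admissible, and $1\le\sigma_i\le2^{2nQ}$ because $\chi_c\le1$. If $\Theta=2^Q$ and all $\sigma_i\equiv1$, then (3.6) cannot fail. Hence $\Theta\le2^Q$ throughout. We obtain (3.7) by rounding $x-A(b)^{-1}G$ to integer multiples of $2^{-2E}$, which is accurate enough by (E1). For a $P$-matrix, Step 6 needs only one system of linear equations.

## 4 Finite Termination and Complexity

The first two lemmas show that a run stays close to the smoothing path as long as (3.6) holds.

**Lemma 4.1** *If $\rho\le\rho_0$ and (3.6) holds at the beginning of Step 5, then $\rho\le\rho_0/8$ after the Newton steps.*

**Proof** Write $\sigma_i$ and $\omega_i$ for the values at the fixed $b_i$. Put $w_i=\max_j\Gamma_{ij}(b)\sigma_j$. By (3.6) and the definition of $\Gamma$,

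$$\sigma_i\le w_i\le\Theta\sigma_i,\qquad |K_{ij}(b)|w_j\le12w_i .$$

Let $x^l$, $t^l$ and $G^l$ denote the values after $l$ steps. We prove by induction that

$$|G_i^l|\le2^{-l}\rho_0\varepsilon\,\omega_iw_i,\qquad0\le l\le\log_2(16\Theta). \tag{4.1}$$

This holds for $l=0$. Suppose that it holds up to some $l<\log_2(16\Theta)$, and let $g=G^l+A(b)(x^{l+1}-x^l)$. Since $\omega_iw_i\ge\delta/2$, relations (3.5) and (3.7) show that $|g_i|$ is at most a quarter of the right side of (4.1). From $t^{l+1}-t^l=T(b)(g-G^l)$ we get

$$|t_i^{l+1}-t_i^l|\le15n\,2^{-l}\rho_0\varepsilon w_i .$$

The corresponding estimate holds for the earlier steps. Thus $t_i^0,\dots,t_i^{l+1}$ lie within $\lambda\varepsilon\sigma_i$ of $t_i^0$, where

$$\lambda=30n\rho_0\Theta\le\frac1{480n}.$$

By (3.3),

$$G_i^{l+1}=g_i-\int_{t_i^l}^{t_i^{l+1}}\big(\beta_i(u/\varepsilon)-b_i\big)\,du .$$

Lemma 3.2(ii) bounds the integrand by $8\lambda\omega_i$. Hence

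$$|G_i^{l+1}|\le(\tfrac14+120n\lambda)\,2^{-l}\rho_0\varepsilon\,\omega_iw_i,$$

which proves (4.1) for $l+1$.

After the last step, $|G_i|\le\rho_0\varepsilon r_i(b_i)/16$. By Lemma 3.2(ii), the new value of $r_i$ is at least half the old one. □

**Lemma 4.2** *Suppose that $\rho(x,v,\varepsilon)\le\rho_0/8$, $|\varepsilon'-\varepsilon|\le\alpha\varepsilon$ and $\|v'-v\|\le\eta\varepsilon$. Then $\rho(x,v',\varepsilon')\le\rho_0$.*

**Proof** Fix a coordinate and omit its index. Let $t'$ be the new value of $t$. Let $\Pi$ be the projection onto the interval $[-h'(\delta),-h'(1-\delta)]$, which contains $0$. Then $\beta\circ\Pi=\beta$, and

$$|\Pi(t/\varepsilon)|=|h'(b)|\le10m\sigma(b).$$

For $\gamma>0$ we have $|\Pi(\gamma u)-\Pi(u)|\le|\gamma-1|\,|\Pi(u)|$. Since $|\varepsilon/\varepsilon'-1|\le2\alpha$ and $\sigma\ge1$, both $\Pi(t/\varepsilon')$ and $\Pi(t'/\varepsilon')$ differ from $\Pi(t/\varepsilon)$ by at most

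$$(20m\alpha+2\eta)\sigma(b)\le\sigma(b)/16.$$

By Lemma 3.2(ii), the values of $r$ at $\tilde b=\beta(t/\varepsilon')$ and at $b'=\beta(t'/\varepsilon')$ are within a factor 2 of $r(b)$. From (3.2) and Lemma 3.2(i),

$$|\Phi(t,\varepsilon')-\Phi(t,\varepsilon)|\le\alpha\varepsilon\max\{h(b),h(\tilde b)\}\le20m\alpha\varepsilon\, r(b).$$

Moreover, $\Phi$ is 1-Lipschitz in $t$, and $r(b)\ge\delta/2$. The new residual is therefore at most

$$\Big(\frac{\rho_0}8+20m\alpha+\frac{2\eta}\delta\Big)\varepsilon r(b)\le\frac{\rho_0}4\,\varepsilon r(b)\le\rho_0\,\varepsilon' r(b').\qquad\square$$

The next lemma justifies Step 4. Once $\Theta$ is large enough, the learned profiles always stay below a fixed family of good profiles.

**Lemma 4.3** *If $\Theta\ge192\,\tau(M)$, then $\Theta$ is not doubled again.*

**Proof** Choose gauges satisfying (1.3) with $\tau=2\tau(M)$. By Proposition 2.2(i) and Lemma 2.3, there are admissible functions $\sigma_i^*$ with

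$$\Gamma_{ij}(b)\,\sigma_j^*(b_j)\le\tfrac14\Theta\,\sigma_i^*(b_i)\qquad\forall i,j,\quad\forall b\in J^n. \tag{4.2}$$

We first rescale them so that $1\le\sigma_i^*\le2^{2nQ}$ on $J$. Let $\nu_i=\min_J\sigma_i^*$ and $\hat\sigma_i=\sigma_i^*/\nu_i$. By Lemma 2.1(i), $1\le\hat\sigma_i\le1/\delta$ on $J$. The numbers

$$a_{ij}=\sup_{b\in J^n}\frac{4\,\Gamma_{ij}(b)\,\hat\sigma_j(b_j)}{\Theta\,\hat\sigma_i(b_i)}$$

satisfy $a_{ij}\le2^{2Q}$ by (3.4), and $a_{ij}\nu_j\le\nu_i$ by (4.2). Their product along any cycle is thus at most 1.

Let $\lambda_i$ be their largest product along a walk starting at $i$, the empty walk included. Then $1\le\lambda_i\le2^{2(n-1)Q}$ and $a_{ij}\lambda_j\le\lambda_i$. Replacing $\sigma_i^*$ by $\lambda_i\hat\sigma_i$ preserves (4.2) and gives the required bounds.

We claim that $\sigma_i\le\sigma_i^*$ on $J$ for all $i$ at all times. This holds after Step 1. Suppose that it holds when (3.6) fails for $(i,j)$. Then

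$$\tfrac14\Theta\,\sigma_i^*(b_i)\ge\Gamma_{ij}\sigma_j^*(b_j)\ge\Gamma_{ij}\sigma_j(b_j)>\Theta\,\sigma_i(b_i).$$

Since $|s(c)-s(b_i)|\le\ln2$, Lemma 2.1(ii) gives $2\sigma_i(c)<\sigma_i^*(c)\le2^{2nQ}$. So $\Theta$ is not doubled. By Lemma 2.1(i), $2\sigma_i(c)\chi_c\le\sigma_i^*$, and the update preserves the claim. □

We can now prove the main theorem.

**Theorem 4.4** *Let $M$ be a rational sufficient matrix and $q$ a rational vector, of total length $L$. After denominators are cleared, Algorithm 1 returns an exact solution of LCP$(M,q)$, or correctly reports that none exists, in $\tau(M)L^{O(1)}$ bit operations.*

**Proof** *Correctness.* Every run starts with $t=0$ and $G=0$. Consecutive values of $\varepsilon$ satisfy $|\varepsilon'-\varepsilon|\le\alpha\varepsilon$. At the change from $\bar q$ to $q$, Lemma 3.2(i) and (E1) give $\|q-\bar q\|\le\eta2^E$. By Lemmas 4.1 and 4.2, we have $\rho\le\rho_0$ whenever Step 3 or Step 6 is reached.

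In Step 6 we have $v=q$ and $\varepsilon=2^{-E}$. With $y=Mx+q$ and $\mu=2^{-m}=\delta/(1-\delta)$,

$$x_i-\Phi_i(t_i,0)=(1-\delta)\min\{x_i+\mu y_i,\ y_i+\mu x_i\}.$$

The left side has modulus at most $|G_i|+\varepsilon\max_Jh_i\le11m2^{2nQ-E}$. The minimum is attained by the first term for $i\in S$ and by the second for $i\notin S$. By (E2), system (3.1) is feasible for $\mu=2^{-m}$. By Lemma 3.1, Step 6 finds a solution whenever the LCP has one.

*Number of steps.* Each change of a profile doubles at least one of the $n(2m+1)$ values $\sigma_i(c_k)\in[1,2^{2nQ}]$ and decreases none. For each $\Theta$ there are therefore at most $2n^2Q(2m+1)+1$ runs. A run visits $O(E/\alpha)=\Theta L^{O(1)}$ pairs and takes at most $Q+4$ Newton steps for each. By Lemma 4.3, the values of $\Theta$ that occur are powers of two below $384\,\tau(M)$. The total number of steps is thus $\tau(M)L^{O(1)}$.

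*Cost of a step.* We have $c_l\chi_{c_k}(c_l)=c_k\min\{1,2^{l-k}\}$. By induction, each $c_l\sigma_i(c_l)$ is a grid point times a power of two, and hence has length $L^{O(1)}$. Each $\sigma_i$ is a maximum of at most $2m+2$ terms. It follows that $\sigma_i$, $h_i$, $\beta_i$ and $\Phi_i$ have rational descriptions of polynomial length.

In Step 3 we have

$$A(b)x=G-Bv+\varepsilon\,(h_i(b_i))_i .$$

Together with (3.4), (3.7) and (4.1), this bounds all iterates by $2^{L^{O(1)}}$. Since they are rounded, they have polynomial length. The numbers $\Gamma_{ij}$ are computed by the multiplicative version of a shortest path algorithm. Each step, including the linear program in Step 6 [17], therefore costs $L^{O(1)}$ bit operations. □

## 5 Polynomially Solvable Classes

A *weighted $\ell_p$-norm* is a norm $x\mapsto\|Wx\|_p$ with $W$ positive diagonal. For $1<p<\infty$, we call $M$ *$\ell_p$-accretive* if there are weights $w_i>0$ such that

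$$\sum_iw_i\,\mathrm{sgn}(x_i)|x_i|^{p-1}(Mx)_i\ge0\qquad\forall x\in R^n. \tag{5.1}$$

For $p=2$ and unit weights, this is monotonicity.

**Theorem 5.1** *(i) Every sufficient matrix satisfies $\tau(M)\le\sqrt{n(1+4\kappa^*(M))}$.*

*(ii) If $M$ is $\ell_p$-accretive for some $1<p<\infty$, then $M$ is sufficient and $\tau(M)\le n^{1/p}$. For rational data, LCP$(M,q)$ can be solved, or shown to be unsolvable, in polynomial time.*

*(iii) Let $C$ and $c$ be rational. Suppose that $C$ has operator norm less than 1 in some weighted $\ell_p$-norm, $1\le p\le\infty$. Then the equation $t=C|t|+c$ can be solved exactly in polynomial time.*

*In (ii) and (iii), neither $p$ nor the weights need to be known, and the time bound depends only on the input length.*

**Proof** Suppose that some gauges satisfy, for a constant $\gamma\ge1$ and all $y=Mx$,

$$\sum_{x_iy_i<0}N_i(|x_i|,|y_i|)^p\le\gamma\sum_{x_iy_i>0}N_i(|x_i|,|y_i|)^p. \tag{5.2}$$

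Then $\tau(M)\le(\gamma n)^{1/p}$.

(i) If $\mathrm{diag}(w_i)M$ has handicap $\kappa$, then (5.2) holds with $p=2$, $N_i(u,v)=\sqrt{w_iuv}$ and $\gamma=1+4\kappa$. Take the infimum over the weights.

(ii) Inequality (5.2) holds with $N_i(u,v)=(w_iu^{p-1}v)^{1/p}$ and $\gamma=1$. By (5.1), if all the products $x_i(Mx)_i$ are nonpositive, then they all vanish. Thus $M$ is column sufficient.

Differentiation shows that (5.1) holds exactly when $e^{-\xi M}$ is nonexpansive for all $\xi\ge0$ in the corresponding weighted $\ell_p$-norm. Passing to the dual norm, we see that $M^T$ is $\ell_{p/(p-1)}$-accretive. Hence $M$ is also row sufficient, and Theorem 4.4 applies.

(iii) Write $t=x-y$ and $|t|=x+y$. The equation becomes LCP$(M,q)$ with

$$M=(I+C)^{-1}(I-C),\qquad q=-(I+C)^{-1}c.$$

Let $W=\mathrm{diag}(w_i)$ define the norm. For $x\ne0$ and $y=Mx$, we have $x-y=C(x+y)$, and so

$$\|W(x-y)\|_p<\|W(x+y)\|_p. \tag{5.3}$$

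In particular, some $x_iy_i$ is positive, and $M$ is a $P$-matrix.

Take $N_i=w_iN^{(p)}$, with $N^{(p)}$ from (2.1). For $p<\infty$,

$$w_i^p\big(|x_i+y_i|^p-|x_i-y_i|^p\big)=\mathrm{sgn}(x_iy_i)\,N_i(|x_i|,|y_i|)^p,$$

so (5.3) gives (5.2) with $\gamma=1$. For $p=\infty$, we have $N_i(|x_i|,|y_i|)=w_i\max\{|x_i+y_i|,|x_i-y_i|\}$. By (5.3), an index maximizing $w_i|x_i+y_i|$ maximizes this quantity and satisfies $x_iy_i>0$. In every case $\tau(M)\le n$, and Theorem 4.4 applies. □

Our last application separates $\tau$ from the optimized handicap. Consider $k$ firms and $l$ markets, and let $n=kl$. Firm $i$ chooses an output $x_i\in R_+^l$ at cost $\frac12x_i^TC_ix_i$. In market $e$ it receives the price $p_{ie}-a_{ie}X_e$, where $X=\sum_jx_j$ and $a_{ie}>0$.

We assume that each $C_i$ is a limit of symmetric positive definite matrices whose inverses are diagonally dominant. For nonsingular $C_i$, this means that the own-price effects on the firm's supply dominate the cross-price effects. Costs that are nonnegative multiples of $(\sum_ex_{ie})^2$ are included, because $(\gamma\mathbf 1\mathbf 1^T+\xi I)^{-1}$ is diagonally dominant for $\gamma\ge0$ and $\xi>0$. That case was solved in polynomial time in [9] by a combinatorial method.

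The profits are concave, so the Cournot–Nash equilibria are the solutions of LCP$(M,q)$ with

$$(Mx)_i=\mathrm{diag}(a_i)(x_i+X)+C_ix_i,\qquad q_{ie}=-p_{ie}. \tag{5.4}$$

**Theorem 5.2** *Under these assumptions, the matrix (5.4) is a $P$-matrix and $\tau(M)\le6n$. For rational data, the equilibrium can therefore be computed exactly in polynomial time. On the other hand, for every integer $R\ge1$ there is an instance with $n=8$, whose matrix has integer entries in $[0,3R]$, such that*

$$1+4\kappa^*(M)\ge\sqrt{R/660}.$$

**Proof** Let $\Delta$ be positive diagonal. If $C$ is symmetric positive definite and $C^{-1}$ is diagonally dominant, then $I+C^{-1}\Delta$ is column diagonally dominant with margin at least 1. Hence

$$\|(C+\Delta)^{-1}C\|_1=\|(I+C^{-1}\Delta)^{-1}\|_1\le1.$$

By continuity, $\|(C_i+\Delta)^{-1}C_i\|_1\le1$ for each $i$.

Suppose that $(M+\Lambda)x=\Lambda z$, where $\Lambda\ge0$ is diagonal with blocks $\Lambda_i$. Put

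$$\Delta_i=\mathrm{diag}(a_i)+\Lambda_i,\qquad D_i=\Delta_i^{-1}\mathrm{diag}(a_i),\qquad Y_i=(C_i+\Delta_i)^{-1}C_i .$$

Then $0\le D_i\le I$, $\|Y_i\|_1\le1$, and

$$x_i=(I-Y_i)\big((I-D_i)z_i-D_iX\big). \tag{5.5}$$

Summing over $i$ gives

$$\Big(I+\sum_iD_i\Big)X-\sum_iY_iD_iX=\sum_i(I-Y_i)(I-D_i)z_i .$$

The first term has $\ell_1$-norm $\|X\|_1+\sum_i\|D_iX\|_1$. The second has $\ell_1$-norm at most $\sum_i\|D_iX\|_1$. Therefore $\|X\|_1\le2\|z\|_1$, and (5.5) gives $\|x\|\le6\|z\|_1$.

Now let $x$ be arbitrary and $y=Mx$. If $x_{ie}\ne0$ and $x_{ie}y_{ie}\le0$, take $\Lambda_{ie}=-y_{ie}/x_{ie}$ and $z_{ie}=0$. In the other coordinates take $z_{ie}=x_{ie}+y_{ie}/\Lambda_{ie}$, and let $\Lambda_{ie}\to\infty$. We obtain

$$\|x\|\le6\sum_{x_{ie}y_{ie}>0}|x_{ie}|.$$

Thus $M$ is a $P$-matrix, and (1.3) holds with the gauge $N(u,v)=u$ and $\tau=6n$.

For the last assertion, take two firms and four markets, with

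$$C_1=C_2=R\,\mathbf 1\mathbf 1^T,\qquad a_1=(R,R,1,1),\qquad a_2=(1,1,R,R).$$

Let $\mathrm{diag}(w_{ie})M$ have handicap $\kappa$, and put $\gamma=1+4\kappa$.

First apply (1.2) to the vector whose only nonzero entries are $x_{ie}=-1$ and $x_{if}=4$. Here $x_{ie}y_{ie}\le-R$ and $0<x_{if}y_{if}\le44R$. Hence $w_{ie}\le44\gamma w_{if}$ for all $i$ and $e\ne f$.

Next apply (1.2) to $x_1=(1,-1,0,0)$ and $x_2=-3x_1$. The nonzero products are $-R,-R$ for firm 1 and $15,15$ for firm 2. Hence

$$R(w_{11}+w_{12})\le15\gamma(w_{21}+w_{22})\le660\gamma^2(w_{23}+w_{24}).$$

By symmetry, $R(w_{23}+w_{24})\le660\gamma^2(w_{11}+w_{12})$. Multiplying the two inequalities gives $R\le660\gamma^2$. □

**Remark** The lower bound on $\kappa^*$ persists in every larger game whose matrix contains this example as a principal submatrix. On such games, the bounds in terms of the handicap or the optimized handicap are exponential in $\log R$, while the bound of Theorem 4.4 is polynomial in the input length.

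These results do not give a polynomial bound for all $P$-matrices, since we bound $\tau(M)$ polynomially only on particular classes. Proposition 2.2 identifies the best Newton constant, and is not a lower bound on iteration counts. The exponent of $L$ in Theorem 4.4 is large and has not been optimized.
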